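# A short proof of the convergence rates for kernel-estimated power dispatch with simple recourse

Claude

*Autonomous unpublished manuscript*

Gröwe, Römisch and Schultz studied a power dispatch model with simple recourse in which the demand distributions are replaced by kernel estimates. For the Hausdorff distance between the true and the estimated solution sets they obtained a law of the iterated logarithm, the rate $n^{-1/2}$ in the mean and an asymptotic tail bound. We give a short proof of their theorem under its original hypotheses: smooth demand distributions with finite means and positive densities at the optimal tenders, positive total compensation costs, and a suitable kernel and smoothing parameters. The stability theory behind the original proof is replaced by one elementary exchange inequality, which is applied twice. Only three classical facts on empirical distribution functions are quoted. The argument applies to any separable convex generation costs on a bounded polyhedron, and the kernel may change sign.

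**Keywords:** Stochastic programming, simple recourse, kernel estimates, Lipschitz stability, exchange argument.

## 1. Introduction

When the distribution in a stochastic program is estimated from a sample, one has to know how far the resulting decisions can be from the optimal ones. For a power dispatch model with simple recourse and kernel estimates, the answer is theorem 3.3 of Gröwe, Römisch and Schultz [6]. Optimal schedules need not be unique, so the theorem concerns the Hausdorff distance of solution sets. Each estimated solution must be near a true one, and each true solution must be near an estimated one.

The difficult part is deterministic: the Hausdorff distance has to be bounded by a multiple of the uniform distance of the distribution functions. Shapiro [13] proved a one-sided (upper Lipschitz) bound of this kind. The two-sided bound used in [6] is quoted from the stability theory of Römisch and Schultz [11] for complete recourse. That theory introduces a subgradient distance of probability measures, establishes the persistence and the Lipschitz continuity of solution sets, and then compares the subgradient distance with the Kolmogorov–Smirnov distance. The customary tools for passing from the tenders $Ax$ to the decisions $x$ in such arguments are error bounds for linear systems and quadratic programs (cf. [8, 9]).

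The present proof needs none of this, and it uses neither duality nor quadratic growth of the objective. We take a true and an estimated solution and move them towards each other by the same vector, in a way that does not increase the sum of their generation costs. A move along the joining segment bounds the difference of the tenders. A move in the null space of $A$ shows that, for a pair attaining the Hausdorff distance, the difference of the tenders controls the difference of the decisions. The resulting bound holds for perturbations of any size, so the splitting of the probability space in [6] disappears as well. Convexity of the estimated problem is never used.

Exchanges of this type are well known from the proximity theorems of integer programming. They were used by Cook, Gerards, Schrijver and Tardos [2] for linear objectives, by Granot and Skorin-Kapov [3] for separable quadratic ones, and by Hochbaum and Shanthikumar [7] for separable convex ones. A related sensitivity theory for network flows is due to Granot and Veinott [4]. Our contribution is the observation that this device yields the whole stability estimate needed in [6]. General complete recourse, as treated in [11], is not considered here.

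Section 2 fixes the model. Section 3 contains the deterministic estimate, and in section 4 we state and prove the theorem.

## 2. The model

We consider the program

$$\min\{f(x):=g(x)+Q(Ax) : x\in C\}, \tag{2.1}$$

where $C\subset\mathbb R^m$ is a nonempty bounded polyhedron, $A$ is a $T\times m$ matrix, and $g(x)=\sum_{j=1}^m g_j(x_j)$ with convex functions $g_j:\mathbb R\to\mathbb R$. The expected compensation costs are

$$Q(\chi)=\sum_{t=1}^T\int_{\mathbb R}\tilde Q_t(\tau-\chi_t)\,\mathrm dF_t(\tau),\qquad \tilde Q_t(\tau)=q_t^+\max\{\tau,0\}+q_t^-\max\{-\tau,0\}, \tag{2.2}$$

where $F_t$ is the distribution function of the demand in time interval $t$.

The dispatch problem (2.9) of [6] is of this form. Its constraints are linear and bound every variable, and its generation costs are quadratic with a diagonal positive semidefinite matrix.

Let $\psi$ be the solution set of (2.1). We shall assume, for $t=1,\dots,T$:

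**(A1)** $q_t:=q_t^++q_t^->0$, $F_t$ is continuously differentiable, and $\int_{\mathbb R}|\tau|\,\mathrm dF_t(\tau)<\infty$.

**(A2)** $F_t'([Ax]_t)>0$ for all $x\in\psi$.

Condition (3.6) of [6] requires $\prod_t F_t'(\tau_t)\ge r>0$ on a neighbourhood of $A(\psi)$. It therefore implies (A2).

Kernel estimates need not be monotone, so we admit perturbations from the class $\mathcal F$ of all functions

$$G(u)=\int_{-\infty}^u p(\tau)\,\mathrm d\tau\quad\text{with}\quad\int_{\mathbb R}p(\tau)\,\mathrm d\tau=1,\quad\int_{\mathbb R}(1+|\tau|)\,|p(\tau)|\,\mathrm d\tau<\infty .$$

Here $p$ may change sign. By (A1), each $F_t$ belongs to $\mathcal F$. If the $F_t$ are replaced by $\hat F_t\in\mathcal F$, we write $\hat Q,\hat f,\hat\psi$ for $Q,f,\psi$. Since $\tilde Q_t$ is Lipschitz continuous and differentiable except at $0$, dominated convergence gives

$$\frac{\partial Q}{\partial\chi_t}(\chi)=q_tF_t(\chi_t)-q_t^+,\qquad \frac{\partial \hat Q}{\partial\chi_t}(\chi)=q_t\hat F_t(\chi_t)-q_t^+ . \tag{2.3}$$

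In particular, $f$ and $\hat f$ are continuous, so $\psi$ and $\hat\psi$ are nonempty and compact. Their Hausdorff distance with respect to the Euclidean norm $\|\cdot\|$ is

$$d_H(\psi,\hat\psi)=\max\Big\{\max_{x\in\psi}\operatorname{dist}(x,\hat\psi),\ \max_{\hat x\in\hat\psi}\operatorname{dist}(\hat x,\psi)\Big\}. \tag{2.4}$$

## 3. Stability of the solution set

**PROPOSITION 3.1**

Under (A1) and (A2) there is a constant $L_0>0$ such that, for all $\hat F_1,\dots,\hat F_T\in\mathcal F$,

$$d_H(\psi,\hat\psi)\le L_0\sum_{t=1}^T\|\hat F_t-F_t\|_\infty .$$

*Proof*

Write $C=\{x:Bx\le c\}$. As $C$ is bounded, we may assume that the coordinate unit vectors are among the rows of $B$. We write $v\sqsubseteq d$ if, for every $i$, the number $[Bv]_i$ lies in the closed interval with endpoints $0$ and $[Bd]_i$.

Let $x\in\psi$, $\hat x\in\hat\psi$, $d:=\hat x-x$ and $v\sqsubseteq d$. Then $[B(x+v)]_i$ and $[B(\hat x-v)]_i$ lie between $[Bx]_i$ and $[B\hat x]_i$, so $x+v$ and $\hat x-v$ belong to $C$. Moreover, $v_j=\lambda_jd_j$ with $\lambda_j\in[0,1]$, and convexity gives

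$$g_j(x_j+v_j)+g_j(\hat x_j-v_j)\le g_j(x_j)+g_j(\hat x_j).$$

Summing over $j$, we arrive at the exchange inequality

$$\begin{aligned}0&\le\big(f(x+v)-f(x)\big)+\big(\hat f(\hat x-v)-\hat f(\hat x)\big)\\ &\le Q(Ax+Av)-Q(Ax)+\hat Q(A\hat x-Av)-\hat Q(A\hat x).\end{aligned} \tag{3.1}$$

Both differences in the first line are nonnegative by optimality.

*Step 1: a move along $d$.* Put $\chi=Ax$ and $\hat\chi=A\hat x$. Take $v=\theta d$ with $0<\theta\le1$ in (3.1), divide by $\theta$ and let $\theta\downarrow0$. By (2.3),

$$0\le\sum_{t=1}^Tq_t\big(F_t(\chi_t)-\hat F_t(\hat\chi_t)\big)[Ad]_t. \tag{3.2}$$

The $T$ weighted difference quotients

$$(y,z)\mapsto q_t\int_0^1F_t'\big([Ay+\theta A(z-y)]_t\big)\,\mathrm d\theta$$

are continuous on the compact set $\psi\times C$. They are positive there, because the integrands are continuous, nonnegative and, by (A2), positive at $\theta=0$. Hence they have a common lower bound $\rho>0$, which does not depend on the $\hat F_t$. Using this bound and then (3.2), we get

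$$\rho\|Ad\|^2\le\sum_{t=1}^Tq_t\big(F_t(\hat\chi_t)-F_t(\chi_t)\big)[Ad]_t\le\sum_{t=1}^Tq_t\big(F_t(\hat\chi_t)-\hat F_t(\hat\chi_t)\big)[Ad]_t .$$

Since $|[Ad]_t|\le\|Ad\|$, it follows that

$$\|Ad\|\le\frac1\rho\sum_{t=1}^Tq_t\|\hat F_t-F_t\|_\infty. \tag{3.3}$$

*Step 2: a move in the null space of $A$.* Every $w\in\mathbb R^m$ belongs to the closed cone

$$\mathcal K(w):=\big\{v:\ \operatorname{sign}[Bv]_i\in\{0,\operatorname{sign}[Bw]_i\}\text{ for all }i\big\}.$$

There are only finitely many such cones. If one of them meets $\ker A$ only at $0$, then by compactness $\|Av\|$ is bounded away from zero on its unit vectors. So there is a $\kappa>0$, depending only on $A$ and $B$, such that

$$\|w\|\le\kappa\|Aw\|\quad\text{whenever}\quad\mathcal K(w)\cap\ker A=\{0\}. \tag{3.4}$$

Now choose the pair $x,\hat x$ so that it attains (2.4). Thus $\|d\|=d_H(\psi,\hat\psi)$, and either $x$ is a point of $\psi$ nearest to $\hat x$, or $\hat x$ is a point of $\hat\psi$ nearest to $x$.

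Suppose that $0\ne v\in\mathcal K(d)\cap\ker A$. After multiplying $v$ by a small positive number we have $v\sqsubseteq d$. The last line of (3.1) vanishes, and therefore $x+v\in\psi$ and $\hat x-v\in\hat\psi$. The distance from $x+v$ to $\hat x$ and the distance from $\hat x-v$ to $x$ both equal $\|d-v\|$. This is less than $\|d\|$, since $v\neq0$ and each $v_j$ lies between $0$ and $d_j$. In either case the choice of the pair is contradicted.

Hence (3.4) applies to $d$ and gives $d_H(\psi,\hat\psi)\le\kappa\|Ad\|$. By (3.3), the assertion holds with $L_0=\kappa\rho^{-1}\max_tq_t$. □

*Remark 3.2*

Although this is not needed for the dispatch model, one may add to $g$ a term $x^\top Sx$ with any symmetric positive semidefinite matrix $S$. The last line of (3.1) then gains the term $-2v^\top S(d-v)$. Put $\tilde Av=(Av,S^{1/2}v)$. Step 1 gives (3.3) with $\tilde A$ in place of $A$ and $\min\{\rho,2\}$ in place of $\rho$, and step 2 applies to $\tilde A$ without change.

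## 4. Estimation and asymptotic analysis

For each $t$, let $\xi_{1t},\xi_{2t},\dots$ be independent random variables with distribution function $F_t$, all defined on a probability space $(\Omega,\mathcal A,P)$. Samples for different $t$ may be dependent.

Let $s\ge1$ be an integer. We write $C_b^s$ for the $s$ times continuously differentiable functions with bounded $s$th derivative. A *class $s$ kernel* is a function $k:\mathbb R\to\mathbb R$ such that $k(\tau)$ and $|\tau|^sk(\tau)$ are Lebesgue integrable and

$$\int_{\mathbb R}k(\tau)\,\mathrm d\tau=1,\qquad\int_{\mathbb R}\tau^ik(\tau)\,\mathrm d\tau=0\quad(i=1,\dots,s-1).$$

Given smoothing parameters $b_n>0$, the kernel estimates

$$\hat F_{n,t}(u):=\frac1{nb_n}\sum_{i=1}^n\int_{-\infty}^uk\Big(\frac{\tau-\xi_{it}}{b_n}\Big)\mathrm d\tau \tag{4.1}$$

belong to $\mathcal F$. We denote the corresponding solution set by $\hat\psi_n$.

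Let $F_{n,t}$ be the empirical distribution function of $\xi_{1t},\dots,\xi_{nt}$, and put $D_{n,t}:=\|F_{n,t}-F_t\|_\infty$. For continuous $F_t$ the following facts are classical (cf. [12, section 2.1]).

(i) *The Smirnov–Chung law* [1]: $\limsup_{n\to\infty}(2n/\log\log n)^{1/2}D_{n,t}\le1$ almost surely.

(ii) *The Dvoretzky–Kiefer–Wolfowitz inequality*, with Massart's constant [10]: $P(n^{1/2}D_{n,t}>u)\le2e^{-2u^2}$ for all $n$ and $u>0$. Integration gives $n^{1/2}E[D_{n,t}]\le(\pi/2)^{1/2}$.

(iii) *Kolmogorov's theorem*: $n^{1/2}D_{n,t}$ converges in distribution. The limit has the continuous distribution function given by $\Phi(u)=1+2\sum_{j\ge1}(-1)^je^{-2j^2u^2}$ for $u>0$ and $\Phi(u)=0$ for $u\le0$.

The next result contains theorem 3.3 of [6].

**THEOREM 4.1**

Suppose that the program (2.1) satisfies (A1) and (A2), that $F_1,\dots,F_T\in C_b^s$, that $k$ is a class $s$ kernel, and that $\beta:=\limsup_{n\to\infty}n^{1/2}b_n^s$ is finite. Then, with suitable constants $L,K>0$,

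(a) $\displaystyle\limsup_{n\to\infty}\Big(\frac{2n}{\log\log n}\Big)^{1/2}d_H(\psi,\hat\psi_n)\le LT$ almost surely;

(b) $\displaystyle\limsup_{n\to\infty}n^{1/2}E[d_H(\psi,\hat\psi_n)]\le K$;

(c) if $\beta=0$, then for all $u\ge0$

$$\liminf_{n\to\infty}P\big(n^{1/2}d_H(\psi,\hat\psi_n)<u\big)\ge1+2T\sum_{j=1}^\infty(-1)^j\exp\Big(-2j^2\Big(\frac u{LT}\Big)^2\Big).$$

At $u=0$, where the series diverges, the right-hand side is read as its limit $1-T$ for $u\downarrow0$.

*Proof*

We first check measurability. The estimated objective

$$g(x)+\frac1n\sum_{t=1}^T\sum_{i=1}^n\int_{\mathbb R}\tilde Q_t\big(\xi_{it}+b_n\tau-[Ax]_t\big)k(\tau)\,\mathrm d\tau$$

is jointly continuous in $x$ and the sample. As a function of the sample, $\hat\psi_n$ thus has a closed graph and nonempty values in the compact set $C$. Consequently, the first inner maximum in (2.4) is lower semicontinuous in the sample and the second is upper semicontinuous. So $d_H(\psi,\hat\psi_n)$ is a random variable.

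A substitution in (4.1) gives $\hat F_{n,t}(u)=\int_{\mathbb R}F_{n,t}(u-b_n\tau)k(\tau)\,\mathrm d\tau$, whence

$$\hat F_{n,t}(u)-F_t(u)=\int_{\mathbb R}(F_{n,t}-F_t)(u-b_n\tau)\,k(\tau)\,\mathrm d\tau+\int_{\mathbb R}\big(F_t(u-b_n\tau)-F_t(u)\big)k(\tau)\,\mathrm d\tau .$$

The first integral has modulus at most $\|k\|_1D_{n,t}$. In the second we expand $F_t$ about $u$ by Taylor's formula. The terms of orders $1,\dots,s-1$ integrate to zero, and the remainder contributes at most $M_tb_n^s$, where

$$M_t:=\frac1{s!}\|F_t^{(s)}\|_\infty\int_{\mathbb R}|\tau|^s|k(\tau)|\,\mathrm d\tau .$$

Put $L:=L_0\|k\|_1$ and $M:=L_0\sum_tM_t$. Proposition 3.1 now yields, for every $n$ and every sample,

$$d_H(\psi,\hat\psi_n)\le L\sum_{t=1}^TD_{n,t}+Mb_n^s. \tag{4.2}$$

Assertion (a) follows from (4.2) and (i), because $(2n/\log\log n)^{1/2}b_n^s\to0$. Assertion (b) follows from (4.2) and (ii), with $K=LT(\pi/2)^{1/2}+M\beta$.

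Finally, let $\beta=0$ and $u>0$. By (4.2) and (iii),

$$P\big(n^{1/2}d_H(\psi,\hat\psi_n)\ge u\big)\le\sum_{t=1}^TP\Big(n^{1/2}D_{n,t}\ge\frac{u-Mn^{1/2}b_n^s}{LT}\Big)\longrightarrow T\Big(1-\Phi\Big(\frac u{LT}\Big)\Big).$$

Taking complements gives (c). For $u=0$ the assertion is trivial, since $1-T\le0$. □

*Remark 4.2*

The splitting of $\hat F_{n,t}-F_t$ into an empirical term and a bias term is standard. It is found in Winter [14] and is used in [5] and in proposition 3.1 of [6]. The factor $\|k\|_1$ accounts for kernels that change sign, as every class $s$ kernel with $s\ge3$ does. For these kernels $\hat F_{n,t}$ need not be a distribution function and the estimated program need not be convex, so stability results for probability measures do not apply directly. Proposition 3.1 covers this case without a separate argument.

*Remark 4.3*

Since (4.2) holds for every sample size, (ii) also gives a non-asymptotic bound. Under the assumptions of theorem 4.1,

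$$P\big(d_H(\psi,\hat\psi_n)>u+Mb_n^s\big)\le2T\exp\Big(-2n\Big(\frac u{LT}\Big)^2\Big)\qquad(n\ge1,\ u>0).$$

## References

[1] K.-L. Chung, An estimate concerning the Kolmogoroff limit distribution, Trans. Amer. Math. Soc. 67(1949)36–50.

[2] W. Cook, A.M.H. Gerards, A. Schrijver and É. Tardos, Sensitivity theorems in integer linear programming, Math. Progr. 34(1986)251–264.

[3] F. Granot and J. Skorin-Kapov, Some proximity and sensitivity results in quadratic integer programming, Math. Progr. 47(1990)259–268.

[4] F. Granot and A.F. Veinott, Jr., Substitutes, complements and ripples in network flows, Math. Oper. Res. 10(1985)471–497.

[5] N. Gröwe and W. Römisch, A stochastic programming model for optimal power dispatch: Stability and numerical treatment, in: *Stochastic Optimization*, ed. K. Marti, Lecture Notes in Economics and Mathematical Systems, Vol. 379 (Springer, Berlin, 1992) pp. 111–139.

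[6] N. Gröwe, W. Römisch and R. Schultz, A simple recourse model for power dispatch under uncertain demand, Ann. Oper. Res. 59(1995)135–164.

[7] D.S. Hochbaum and J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, J. ACM 37(1990)843–862.

[8] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49(1952)263–265.

[9] D. Klatte and G. Thiere, Error bounds for solutions of linear equations and inequalities, Zeits. Oper. Res. 41(1995)191–214.

[10] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Ann. Prob. 18(1990)1269–1283.

[11] W. Römisch and R. Schultz, Lipschitz stability for stochastic programs with complete recourse, SIAM J. Optim. 6(1996)531–547.

[12] R.J. Serfling, *Approximation Theorems of Mathematical Statistics* (Wiley, New York, 1980).

[13] A. Shapiro, Quantitative stability in stochastic programming, Math. Progr. 67(1994)99–108.

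[14] B.B. Winter, Convergence rate of perturbed empirical distribution functions, J. Appl. Prob. 16(1979)163–173.
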